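# Shared constraints and the dimension of the set of generalized Nash equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract** A generalized Nash equilibrium with an active shared constraint is known to be nonisolated under strict complementarity, linear independence and a rank condition. We prove a lower bound on the covering dimension of the solution set that needs none of these conditions. It applies to capacity constraints, compact convex private sets, and continuous objective functions that are quasiconvex in each player's own variables. If all $N$ players demand every resource and at least $k$ constraints bind at every solution, the dimension is at least $(N-1)k$. The bound extends to complementary resources and to partly shared constraints, and two related results cover compact jointly convex problems. We construct a smooth game that attains the bound and whose solution set contains no arc.

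**Keywords** Generalized Nash equilibrium · Shared constraints · Nonisolated solution · Covering dimension · Internet switching

**Mathematics Subject Classification** 91A10 · 90C33 · 54F45

## 1 Introduction

We study the size of the solution set of a Generalized Nash Equilibrium Problem (GNEP). Each of $N$ players chooses a vector $x^\nu$ in a private set $K_\nu\subseteq\mathbb R^{n_\nu}$. We write $x=(x^\nu,x^{-\nu})$ for the vector of all choices. There are $m$ coupling constraints $s_j(x)\le 0$, and the $j$-th one is shared by a nonempty set $S_j$ of players. With $J_\nu:=\{j:\nu\in S_j\}$, the problem of player $\nu$ is

$$\text{minimize}_{u}\ \theta_\nu(u,x^{-\nu})\quad\text{subject to}\quad u\in K_\nu,\quad s_j(u,x^{-\nu})\le0\ \ (j\in J_\nu).\tag{1}$$

A point $x$ is a solution if $x^\nu$ solves (1) for every $\nu$. The set of solutions is denoted by $E$.

Facchinei, Fischer and Piccialli [6, Proposition 3] showed that a solution with an active shared constraint is nonisolated under three conditions: strict complementarity, full row rank of a reduced Jacobian, and the linear independence constraint qualification (LICQ) for every player. This is why they, and later authors [7,11], developed Newton methods that do not rely on local uniqueness. Dorsch, Jongen and Shikhman [4] proved that near a nondegenerate solution with $k$ active constraints shared by all players, $E$ has dimension $(N-1)k$.

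These results describe regular solutions. They leave open whether a degenerate or nonsmooth game can have a much smaller solution set. Counting equations does not decide this, since one real equation in many unknowns may have a single zero. Moreover, a kink of $\theta_\nu$ or an active private constraint can absorb a change of the multipliers without any change of $x$.

Our aim is to find how much of the conclusion survives without regularity. We obtain the following results.

- For capacity constraints, compact convex private sets and continuous, player quasiconvex objective functions, Theorem 1 bounds $\dim E$ from below. A binding constraint whose resource is demanded by $q\ge1$ players contributes $q-1$. The bound is the least total contribution over all solutions. Differentiability, LICQ, monotonicity and joint convexity are not assumed.
- For smooth, compact, jointly convex problems with a Slater point, Theorem 2 gives the bound $(N-1)k$ for the Karush–Kuhn–Tucker (KKT) points near those with common multipliers. Here $k$ is the least number of positive common multipliers. Under LICQ the bound also holds for $E$.
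- For any compact convex shared set and continuous, player convex objective functions, Theorem 3 shows that $E$ contains a nontrivial continuum unless an equilibrium of an associated uncoupled game is feasible.
- Theorem 4 gives a smooth game that attains the bound $(N-1)k$ and has no arc of solutions. It also has an isolated solution satisfying strict complementarity and LICQ.

So without the rank condition the dimension count survives, although the manifold structure and the conclusion for each individual solution do not.

Families of solutions are usually generated by varying weights [16], or prices and resource shares [15]. Continua of solutions have been obtained from Browder's theorem [3], notably by Herings [9] for the rationing equilibria of Drèze [5]. Multiparameter continuation theorems [1,8] bound the dimension of a set of pairs (parameter, solution). Theorems 2 and 3 are close in spirit to this work. Such a bound does not pass to $E$, however, because one solution may belong to an open set of parameters. For Theorem 1 we therefore argue in the opposite direction. If $E$ had small dimension, we could design a rationing rule, depending on $x$, that is compatible with no solution. But every continuous rule is compatible with some solution.

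Section 2 contains the definitions and two lemmas. The lower bounds are proved in Sect. 3, and Sect. 4 examines their sharpness and assumptions. Section 5 treats a network version of the internet switching model of [6].

Throughout, $\Pi_C$ is the Euclidean projection onto $C$. A continuum is a nonempty compact connected set, and it is nontrivial if it has more than one point. An arc is a homeomorphic image of $[0,1]$.

## 2 Definitions, assumptions and basic facts

The covering dimension $\dim Q$ of a nonempty compact metric space $Q$ is the least $e$ such that every finite open cover has a finite open refinement with no point in more than $e+1$ of its members. For manifolds and semialgebraic sets it is the usual dimension.

The following general position lemma treats several covers at once. Its proof borrows the familiar nondegeneracy argument for transportation problems.

**Lemma 1** *Let $Q$ be a nonempty compact metric space with $\dim Q=e<\infty$. For $i=1,\dots,k$ let $\{U_{i\alpha}\}_\alpha$ be a finite open cover of $Q$. Then there are continuous functions $f_{i\alpha}:Q\to[0,1]$, vanishing outside $U_{i\alpha}$, such that for every $x\in Q$*

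$$\max_\alpha f_{i\alpha}(x)=1\quad(i=1,\dots,k),\qquad \sum_{i=1}^k\bigl(|T_i(x)|-1\bigr)\le e,\tag{2}$$

*where $T_i(x):=\{\alpha:f_{i\alpha}(x)>0\}$.*

*Proof* Choose a common open refinement $V_1,\dots,V_p$ of the covers with no point in more than $e+1$ members. Let $\varphi_1,\dots,\varphi_p$ be a subordinate partition of unity. Take $kp$ distinct primes $\omega_{il}$ and put

$$\psi_{il}(x):=\frac{\omega_{il}\varphi_l(x)}{\max_{l'}\omega_{il'}\varphi_{l'}(x)}.$$

For fixed $x$, consider the bipartite graph whose edges are the pairs $(i,l)$ with $\psi_{il}(x)=1$. Suppose it has a cycle. Multiplying these equations over each of the two sets of alternate edges shows that two products of different primes are equal, which is impossible. Hence the graph is a forest. It has at most $k+e+1$ nonisolated vertices and thus at most $k+e$ edges.

There is $\eta\in(0,1)$ such that, for every $x$, at most $k+e$ pairs satisfy $\psi_{il}(x)>1-\eta$. Otherwise, letting $\eta\downarrow0$ and using compactness, we would find a point with more than $k+e$ edges.

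For each $i$, assign every $l$ to one index $\alpha$ with $V_l\subseteq U_{i\alpha}$. Let $f_{i\alpha}$ be the maximum of $0$ and the functions $(\psi_{il}-1+\eta)/\eta$ with $l$ assigned to $\alpha$. These functions have the required properties. □

We now describe the class of games in Theorem 1. Put $K:=\prod_\nu K_\nu$ and $X:=\{x\in K:s(x)\le0\}$.

**Assumption 1** The sets $K_\nu$ are nonempty, compact and convex. All $\theta_\nu$ and $s_j$ are continuous on $K$. The function $\theta_\nu$ is quasiconvex in $x^\nu$, and $s_j$ is convex in $x^\nu$ for $\nu\in S_j$.

**Assumption 2** (capacity constraints) There are points $o^\nu\in K_\nu$ such that the functions

$$c_j^\nu(x):=s_j(x)-s_j(o^\nu,x^{-\nu})\qquad(\nu\in S_j)$$

have the following properties on $K$.

(a) $c_j^\nu(x)\ge0$, and whether $c_j^\nu(x)=0$ depends only on $x^\nu$.

(b) If $c_j^\nu(x)=0$ for all $\nu\in S_j$, then $s_j(x)<0$.

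We call $c_j^\nu(x)$ the *consumption* of resource $j$ by player $\nu$. The main example is

$$s_j(x)=\sum_{\nu=1}^N a_j^\nu(x^\nu)-B_j,$$

where the $a_j^\nu$ are continuous, convex, nonnegative and zero at $o^\nu$, and $B_j$ exceeds the largest total amount that the players outside $S_j$ can use. In particular, a single separable convex constraint that is shared by all players and holds strictly somewhere in $K$ satisfies Assumption 2: take for $o^\nu$ a minimizer of the $\nu$-th summand.

Constraints that are not jointly convex are also allowed, such as $x^1x^2\le1$ on $[1/2,2]^2$. So are constraints that depend on players who do not share them. Both features belong to the "hard case" of [6, Sect. 3.3].

For $x\in X$ and $I\subseteq\{1,\dots,m\}$, the *gain* of player $\nu$ from deleting the constraints in $I$ is

$$\gamma_\nu(x,I):=\theta_\nu(x)-\min\{\theta_\nu(u,x^{-\nu}):u\in K_\nu,\ s_j(u,x^{-\nu})\le0\ \ (j\in J_\nu\setminus I)\}.$$

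It is nonnegative and nondecreasing in $I$. A point $x\in X$ belongs to $E$ if and only if $\gamma_\nu(x,\emptyset)=0$ for all $\nu$.

For $x\in K$ and a vector of quotas $y=(y_j)_{j\in J_\nu}\ge0$, let

$$Y_\nu(y,x):=\{u\in K_\nu:c_j^\nu(u,x^{-\nu})\le y_j\ \ (j\in J_\nu)\}.$$

We fix $M>0$ that bounds all consumptions, so a quota of at least $M$ imposes no restriction.

**Lemma 2** *Under Assumptions 1 and 2, $Y_\nu$ is a continuous set-valued map with nonempty compact convex values. Each $\gamma_\nu(\cdot,I)$ is continuous on $X$, and $E$ is compact.*

*Proof* The values are convex and contain $o^\nu$, and the graph is closed. To prove lower semicontinuity, take $u\in Y_\nu(y,x)$ and $\tau\in(0,1)$, and put $u_\tau:=o^\nu+\tau(u-o^\nu)$. For every $\tilde x\in K$, convexity gives

$$c_j^\nu(u_\tau,\tilde x^{-\nu})\le\tau\,c_j^\nu(u,\tilde x^{-\nu}).$$

If $c_j^\nu(u,x^{-\nu})=0$, the right side is zero by Assumption 2(a). Otherwise it is strictly below $y_j$ at $\tilde x=x$. In both cases it is at most $\tilde y_j$ for all $(\tilde y,\tilde x)$ near $(y,x)$ with $\tilde y\geq 0$. Thus $u_\tau\in Y_\nu(\tilde y,\tilde x)$ for these points, and $u_\tau\to u$ as $\tau\uparrow1$.

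For $x\in X$, the constraint $s_j(u,x^{-\nu})\le0$ is the quota constraint with $y_j=c_j^\nu(x)-s_j(x)\ge0$. A deleted constraint corresponds to $y_j=M$. Berge's maximum theorem now shows that the gains are continuous. Consequently $E$ is closed in the compact set $X$. □

## 3 Lower bounds on the dimension

We consider three settings. The first is that of Assumptions 1 and 2. In the other two, Assumption 2 is replaced by joint convexity.

### 3.1 Shared constraints: the case of capacities

An active constraint need not create many solutions. It should actually restrain someone, and several players should compete for it. We formulate these two requirements for groups of constraints, because a player who needs several resources together may gain nothing from obtaining only one of them.

**Definition 1** Let $G\subseteq\{1,\dots,m\}$ be nonempty.

(a) $G$ *binds* at $x\in E$ if $\gamma_\nu(x,G)>0$ for some $\nu$. That is, $x$ ceases to be a solution when the constraints in $G$ are deleted.

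(b) A player $\nu\in S_j$ *demands* $j\in G$ if, at every $x\in E$ with $c_j^\nu(x)=0$,

$$\gamma_\nu\bigl(x,G^0_\nu(x)\bigr)>0,\qquad\text{where }G_\nu^0(x):=\{l\in G\cap J_\nu:c_l^\nu(x)=0\}.$$

(c) Let $D_j$ be the set of players who demand $j\in G$. The *weight* of $G$ is

$$w(G):=\max\Bigl\{0,\ \min_{j\in G}|D_j|-1\Bigr\}.$$

When no group is mentioned, we mean $G=\{j\}$. Then (b) says that a player who receives none of resource $j$ at a solution would profit from being released from the $j$-th constraint.

*Remark 1* Suppose that the players' problems are smooth and convex and satisfy LICQ at $x$. Then constraint $j$ binds at $x$ exactly when at least one player has a positive multiplier for it. Strict complementarity requires this of every player sharing the constraint, and for every active constraint.

The next lemma shows that every continuous system of priorities is compatible with a solution. It uses quantity rationing in the spirit of [5].

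**Lemma 3** *Let Assumptions 1 and 2 hold, and let $p_j^\nu:K\to[0,1]$ be continuous for $j=1,\dots,m$ and $\nu\in S_j$. Then there are $x\in E$ and $R\subseteq\{1,\dots,m\}$ with the following properties.*

(i) *If $j\in R$, then $s_j(x)=0$, and $p_j^\nu(x)>0$ for every $\nu\in S_j$ with $c_j^\nu(x)>0$.*

(ii) *For every $\nu$ we have $\gamma_\nu(x,I_\nu)=0$, where $I_\nu:=\{j\in J_\nu\setminus R:p_j^\nu(x)=1\}$.*

*Proof* For $(x,t)\in K\times[-1,1]^m$ define the quotas

$$y_j^\nu(x,t):=M\max\{0,\ t_j+p_j^\nu(x)\}.$$

By Lemma 2 and the theorems of Berge and Kakutani, there is a point $(x,t)$ such that

- $x^\nu$ minimizes $\theta_\nu(\cdot,x^{-\nu})$ on $Y_\nu(y^\nu(x,t),x)$ for every $\nu$;
- $t_j$ minimizes $\tau\mapsto\tau s_j(x)$ on $[-1,1]$ for every $j$.

If $s_j(x)>0$, then $t_j=-1$ and all quotas for $j$ vanish. This contradicts Assumption 2(b), so $x\in X$. If $s_j(x)<0$, then $t_j=1$ and all quotas for $j$ are at least $M$.

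Put $R:=\{j:t_j<0\}$. Every $j\in R$ is active, and a player with $p_j^\nu(x)=0$ has quota zero for it. This proves (i).

Let $u\in K_\nu$ satisfy $s_j(u,x^{-\nu})\le0$ for $j\in J_\nu\setminus I_\nu$. If $j\in I_\nu$ or $s_j(x)<0$, the quota $y_j^\nu(x,t)$ is at least $M$. For every other $j\in J_\nu$ we have $s_j(x)=0$, and hence

$$c_j^\nu(u,x^{-\nu})=c_j^\nu(x)+s_j(u,x^{-\nu})\le c_j^\nu(x)\le y_j^\nu(x,t).$$

So $u$ respects all quotas, and $\theta_\nu(u,x^{-\nu})\ge\theta_\nu(x)$. This proves (ii), which implies $x\in E$. □

We can now prove the main result.

**Theorem 1** *Let Assumptions 1 and 2 hold, and let $G_1,\dots,G_k$ be pairwise disjoint nonempty sets of constraints. Then $E$ is nonempty and compact, and*

$$\dim E\ \ge\ \min_{x\in E}\ \sum_{i:\ G_i\text{ binds at }x}w(G_i).\tag{3}$$

*Proof* The first assertion follows from Lemmas 2 and 3. Denote the right side of (3) by $d$ and put $\Gamma_i(x):=\max_\nu\gamma_\nu(x,G_i)$. For $\delta>0$, the points of $E$ satisfying

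$$\sum_{i:\ \Gamma_i(x)>\delta}w(G_i)\ge d\tag{4}$$

form a relatively open set. These sets increase to $E$ as $\delta\downarrow0$. We may therefore fix $\delta>0$ such that (4) holds on all of $E$. By Assumption 2(b) and compactness, there is also $\beta>0$ such that

$$x\in K,\ s_j(x)=0\quad\Longrightarrow\quad\max_{\nu\in S_j}c_j^\nu(x)\ge\beta.\tag{5}$$

*Step 1: a cover for each group.* Fix $i$ and write $G=G_i$. An *assignment* for $G$ is a map $\pi$ that chooses a player $\pi(j)\in S_j$ for each $j\in G$. Let $U_{i\pi}$ consist of the points $x\in E$ such that

(A) $\gamma_\nu(x,\pi^{-1}(\nu))>0$ for some player $\nu$;

(B) for each $j\in G$, either $c_j^{\pi(j)}(x)<\beta$, or $c_j^\nu(x)>0$ for all $\nu\in D_j$.

We add the set $U_{i*}:=\{x\in E:\Gamma_i(x)<\delta\}$. All these sets are open in $E$. To see that they cover $E$, take $x\in E\setminus U_{i*}$, so that $G$ binds at $x$.

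Suppose first that $c_j^\nu(x)>0$ for all $j\in G$ and $\nu\in D_j$. Then (B) holds for every assignment. Choose $\nu$ with $\gamma_\nu(x,G)>0$ and assign all of $G\cap J_\nu$ to this player. Any completion of this assignment satisfies (A).

Otherwise $c_{j_0}^\nu(x)=0$ for some $j_0\in G$ and $\nu\in D_{j_0}$. Assign all of $G_\nu^0(x)$ to $\nu$, and assign every other $j\in G$ to a player in $S_j$ whose consumption of $j$ is least. Then (A) holds by Definition 1(b). Whenever a player in $D_j$ consumes none of $j$, the same is true of $\pi(j)$. So (B) holds as well.

*Step 2: the priorities.* Apply Lemma 1 to these $k$ covers of $E$. Extend the resulting functions continuously to maps $K\to[0,1]$ by Tietze's theorem. Define

$$p_j^\nu:=\max\{f_{i\pi}:\pi\text{ is an assignment for }G_i,\ \pi(j)=\nu\}\qquad(j\in G_i,\ \nu\in S_j),$$

and put $p_j^\nu:=0$ if $j$ belongs to no group. Let $x\in E$ and $R$ be given by Lemma 3.

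*Step 3: counting.* Consider an index $i$ with $\Gamma_i(x)>\delta$. Then $x\notin U_{i*}$, so $f_{i\pi}(x)=1$ for some assignment $\pi$. In particular, $x\in U_{i\pi}$ and $p_j^{\pi(j)}(x)=1$ for all $j\in G_i$. If $R\cap G_i$ were empty, we would have $\pi^{-1}(\nu)\subseteq I_\nu$ for all $\nu$, and Lemma 3(ii) would contradict (A). Hence there is $j\in R\cap G_i$.

By Lemma 3(i), constraint $j$ is active, and each player of $S_j$ with positive consumption of $j$ equals $\pi'(j)$ for some $\pi'\in T_i(x)$. By (5), one of these players consumes at least $\beta$. Property (B) for the corresponding $\pi'$ shows that every player in $D_j$ has positive consumption of $j$. Therefore

$$D_j\subseteq\{\pi'(j):\pi'\in T_i(x)\}.$$

Since $T_i(x)$ is nonempty, this gives $|T_i(x)|-1\ge w(G_i)$. For the remaining indices $i$ we have $|T_i(x)|-1\ge0$. Summing, and using (2) and (4), we obtain $\dim E\ge d$. □

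Taking single constraints as the groups gives the count known from the nondegenerate case.

**Corollary 1** *Let Assumptions 1 and 2 hold. Suppose that every constraint is shared and demanded by all $N$ players, and that at least $k$ constraints bind at each solution. Then $\dim E\ge(N-1)k$.*

The binding constraints may differ from one solution to another.

*Remark 2* If $\dim E\ge d$, then $E$ has positive $d$-dimensional Hausdorff measure [10, Chap. VII]. Hence there is $C>0$ such that, for small $\varepsilon$, at least $C\varepsilon^{-d}$ points are needed to approximate every solution within $\varepsilon$. If the data are semialgebraic, then so is $E$, and $E$ contains a smooth manifold of dimension $d$.

### 3.2 Shared constraints: near common multipliers

We turn to the setting of [6, Sect. 3.2], where the location of the solutions can be specified. All constraints $s_j$ are shared by all players, and $K_\nu=\{x^\nu:h^\nu(x^\nu)\le0\}$. We write $h(x):=(h^\nu(x^\nu))_\nu$. With $z=(x,\sigma,\lambda)$, the KKT conditions of the players are

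$$\begin{aligned}L_\nu(z):=\nabla_{x^\nu}\theta_\nu(x)+\nabla h^\nu(x^\nu)\sigma^\nu+\nabla_{x^\nu}s(x)\lambda^\nu&=0,\\ 0\le\sigma^\nu\perp-h^\nu(x^\nu)&\ge0,\\ 0\le\lambda^\nu\perp-s(x)&\ge0.\end{aligned}\tag{6}$$

Let $Z$ be the solution set of (6), and let $Z_0$ be the subset on which $\lambda^1=\dots=\lambda^N$. The $x$-parts of the points of $Z_0$ are the normalized equilibria. For $\rho>0$ put $Z_\rho:=\{z\in Z:\operatorname{dist}(z,Z_0)\le\rho\}$.

**Theorem 2** *Let all data be continuously differentiable, let each $\theta_\nu$ be convex in $x^\nu$, and let the components of $s$ and $h$ be convex. Suppose that $X$ is compact and that $s(\hat x)<0$, $h(\hat x)<0$ for some $\hat x$. Then $Z_0$ is nonempty and compact.*

*If the common multiplier has at least $k$ positive entries at every point of $Z_0$, then*

$$\dim Z_\rho\ge(N-1)k\qquad\text{for all }\rho>0.$$

*If, in addition, LICQ holds for every player at every normalized equilibrium, then each neighborhood of the set of normalized equilibria contains a compact subset of $E$ of dimension at least $(N-1)k$.*

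*Proof* Let $\mathbb B$ be a closed ball containing $X$ in its interior, and let $L:=(L_\nu)_\nu$. Take $\Lambda>0$, $\varepsilon\in[0,1]$ and continuous functions $f_{j\nu}(z)$ with values in $[0,1]$. Consider the equations

$$\begin{aligned}x&=\Pi_{\mathbb B}(x-L(z)),&\sigma&=\Pi_{[0,\Lambda]}(\sigma+h(x)),\\ \lambda_j^\nu&=(1+\varepsilon f_{j\nu}(z))\mu_j,\qquad&\mu&=\Pi_{[0,\Lambda]}(\mu+s(x)),\end{aligned}\tag{7}$$

where the projection onto $[0,\Lambda]$ acts componentwise. Brouwer's theorem gives a solution $(z,\mu)$, with all $\lambda_j^\nu\in[0,2\Lambda]$.

First let $\varepsilon=0$. A solution of (7) satisfies $L(z)^\top(\hat x-x)\ge0$ and $\sigma^\top h(x)+\mu^\top s(x)\ge0$. With $F:=(\nabla_{x^\nu}\theta_\nu)_\nu$, convexity of $h$ and $s$ gives

$$-\sigma^\top h(\hat x)-\mu^\top s(\hat x)\le F(x)^\top(\hat x-x).$$

This bounds $\sigma$ and $\mu$ independently of $\Lambda$. Fix $\Lambda$ above the bound. Then (7) implies $x\in X$, hence $L(z)=0$ and $z\in Z_0$. The displayed inequality also holds on $Z_0$, so $Z_0$ is nonempty and compact.

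We may assume $k\ge1$. By compactness, the $k$-th largest entry of the common multiplier is at least $2\kappa$ on $Z_0$, for some $\kappa>0$. As $\varepsilon\downarrow0$, the solutions of (7) approach the set of solutions for $\varepsilon=0$, uniformly in the choice of the $f_{j\nu}$. Given $\rho$, we can therefore fix $\varepsilon>0$ such that, for every such choice, each solution of (7) has the following properties:

- $x$ is interior to $\mathbb B$, and all entries of $\sigma$ and $\mu$ are below $\Lambda$;
- $\operatorname{dist}(z,Z_0)\le\rho$;
- at least $k$ entries of $\mu$ are at least $\kappa$.

The first two properties imply $z\in Z_\rho$.

For each $j$, the compact set $Z_\rho$ has the open cover

$$U_{j\nu}:=\Bigl\{z\in Z_\rho:\lambda_j^\nu<\min_{\nu'}\lambda_j^{\nu'}+\varepsilon\kappa\Bigr\},\qquad\nu=1,\dots,N.$$

Take the functions $f_{j\nu}$ from Lemma 1, extend them by Tietze's theorem, and solve (7). Suppose that $\mu_j\ge\kappa$. Some player $\nu$ has $f_{j\nu}(z)=1$, and then $z\in U_{j\nu}$ yields

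$$\min_{\nu'}\lambda_j^{\nu'}>(1+\varepsilon)\mu_j-\varepsilon\kappa\ge\mu_j.$$

By (7), all $N$ numbers $f_{j\nu'}(z)$ are positive. This happens for at least $k$ indices $j$, so (2) gives $\dim Z_\rho\ge(N-1)k$.

Finally, LICQ persists at feasible points near the compact set of normalized equilibria. For small $\rho$ the map $z\mapsto x$ is therefore injective on $Z_\rho$, and hence a homeomorphism onto its image. This image lies in $E$ because the players' problems are convex. □

In particular, let $N\geq2$ and suppose that $Z_0$ is a single point with a positive multiplier for some shared constraint. Then this KKT point is nonisolated, whether or not any of the three conditions in [6, Proposition 3] holds.

### 3.3 Shared constraints: arbitrary convex sets

Now let $X$ be any nonempty compact convex set, and let the feasible set of player $\nu$ be $\{u:(u,x^{-\nu})\in X\}$. Denote by $K_\nu$ the projection of $X$ onto the variables of player $\nu$. The *uncoupled game* is the ordinary Nash game with strategy sets $K_\nu$ and the same objective functions.

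We use Browder's theorem [3]: if $T:[0,1]\times X\to X$ is continuous, then $\{(t,x):T(t,x)=x\}$ contains a continuum that meets both $\{0\}\times X$ and $\{1\}\times X$.

**Theorem 3** *Let $X$ be nonempty, compact and convex, and let each $\theta_\nu$ be continuous on $\prod_\nu K_\nu$ and convex in $x^\nu$. Then $E$ contains a nontrivial continuum, or $X$ contains a Nash equilibrium of the uncoupled game.*

*Proof* Suppose that $E$ contains no nontrivial continuum, and fix $\varepsilon>0$. Let $r:[0,1]\to(0,\infty)^N$ be a path through the $N$ vectors that have one entry $1$ and all other entries $\varepsilon$. Define a weighted form of the regularized best response map of [17],

$$T(t,x):=\operatorname*{argmin}_{y\in X}\Bigl\{\sum_\nu r_\nu(t)\theta_\nu(y^\nu,x^{-\nu})+\|y-x\|^2\Bigr\}.$$

It is single-valued and continuous. Suppose that $T(t,x)=x$. The quadratic term has zero derivative at $y=x$, so $x$ minimizes the convex function $y\mapsto\sum_\nu r_\nu(t)\theta_\nu(y^\nu,x^{-\nu})$ on $X$. Varying one block at a time shows that $x\in E$.

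Browder's continuum therefore projects onto a continuum in $E$, which must be a single point $x_\varepsilon$. It also projects onto $[0,1]$, so $T(t,x_\varepsilon)=x_\varepsilon$ for all $t$. Thus, for every $\nu$, the point $x_\varepsilon$ minimizes

$$y\mapsto\theta_\nu(y^\nu,x_\varepsilon^{-\nu})+\varepsilon\sum_{\nu'\ne\nu}\theta_{\nu'}(y^{\nu'},x_\varepsilon^{-\nu'})$$

on $X$. A limit point $\bar x\in X$ of $x_\varepsilon$ as $\varepsilon\downarrow0$ satisfies $\theta_\nu(\bar x)\le\theta_\nu(u,\bar x^{-\nu})$ for all $\nu$ and all $u\in K_\nu$. □

Consequently, if a GNEP of this class has a unique solution, that solution is already an equilibrium of the uncoupled game.

## 4 Sharpness and analysis of the assumptions

### 4.1 A solution set without arcs

We show that the bounds cannot be increased, and that for smooth data they do not imply the existence of even a curve of solutions. The construction uses three classical facts.

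- Two disjoint closed subsets of a metric continuum can be separated by a closed set whose components are hereditarily indecomposable (Bing [2]; see also [14, Sect. 3.8]). Such a set contains no arc.
- Every closed subset of a Euclidean space is the zero set of a nonnegative $C^\infty$ function (Whitney).
- A subset of $\mathbb R^{d+1}$ with empty interior has dimension at most $d$ [10, Chap. IV].

We also let one player copy another, as in imitation games [13].

**Theorem 4** *For all $N\ge2$ and $k\ge1$ there is a GNEP with $N$ players, boxes as private sets, $k$ linear capacity constraints shared by all players, and $C^\infty$ objective functions that are strongly convex and quadratic in each player's own variables, with the following properties.*

(a) *Every constraint binds at every solution and is demanded by all players. All hypotheses of Theorem 2 hold with this $k$.*

(b) *$\dim E=(N-1)k$, and $E$ contains no arc.*

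(c) *Some isolated solution satisfies strict complementarity and LICQ for every player.*

*Proof* Player $\nu$ controls $a^\nu\in[0,2]^k$, and the shared constraints are $\sum_\nu a_j^\nu\le1$ for $j=1,\dots,k$. In addition, player 1 controls $u\in[-1,1]$ and player 2 controls $v\in[-1,1]$. Put $d:=(N-1)k$ and

$$P:=\Bigl\{a^{-2}\ge0:\sum_{\nu\ne2}a_j^\nu\le1\ \ (j=1,\dots,k)\Bigr\}\subset\mathbb R^d,\qquad Q:=P\times[-1,1].$$

By Bing's theorem there is a closed set $C\subset Q$ without arcs such that $Q\setminus C$ is the union of disjoint, relatively open sets $W_-\supseteq P\times\{-1\}$ and $W_+\supseteq P\times\{1\}$. Let $g_-$ and $g_+$ be nonnegative smooth functions on $\mathbb R^{d+1}$ whose zero sets are the closed sets $W_-\cup C$ and $W_+\cup C$, respectively. Choose an interior point $\xi_0$ of $Q$ outside $C$, and put

$$g(\xi):=\|\xi-\xi_0\|^2\bigl(g_-(\xi)-g_+(\xi)\bigr).$$

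The zero set of $g$ in $Q$ is $C\cup\{\xi_0\}$. Moreover, $g<0$ on $P\times\{-1\}$ and $g>0$ on $P\times\{1\}$.

The objective function of player $\nu$ is $\frac12\sum_j(a_j^\nu-2)^2$, with the additional term

$$\tfrac12(u-v)^2\ \text{ for player 1},\qquad \tfrac12\bigl(v-u+g(a^{-2},u)\bigr)^2\ \text{ for player 2}.$$

A feasible point is a solution exactly when all shared constraints are active, $u=v$, and

$$u=\Pi_{[-1,1]}\bigl(u-g(a^{-2},u)\bigr).$$

The signs of $g$ exclude $u=\pm1$, so the last equation is equivalent to $g(a^{-2},u)=0$. Hence $x\mapsto(a^{-2},u)$ is a homeomorphism of $E$ onto $C\cup\{\xi_0\}$. This set contains no arc. It therefore has empty interior in $\mathbb R^{d+1}$, and $\dim E\le d$.

At a feasible point we have $a_j^\nu\le1$, so every player gains from the deletion of any shared constraint. This proves the first part of (a), and Corollary 1 completes the proof of (b).

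At a solution with all $a_j^\nu>0$, only the shared constraints are active. Their gradients with respect to one player's variables are distinct coordinate vectors, and the multipliers are $\lambda_j^\nu=2-a_j^\nu>0$. This applies to the isolated solution corresponding to $\xi_0$, which proves (c).

At any solution, $\lambda_j^\nu=2-a_j^\nu<2$ if $a_j^\nu>0$, and $\lambda_j^\nu\ge2$ if $a_j^\nu=0$. Common multipliers thus force $a_j^\nu=1/N$ for all $j$ and $\nu$. So LICQ holds at the normalized equilibria and all $k$ multipliers are positive there. The feasible set is compact and has a Slater point, which completes the proof of (a). □

Part (c) shows that the rank condition cannot be deleted from [6, Proposition 3] if the conclusion is to hold at a prescribed solution. By part (b), every continuous path of solutions in this game is constant.

### 4.2 Three examples

It may seem that Theorem 1 merely counts the ways to divide the resources. The first example shows that the division can be unique.

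*Example 1* Two players choose $a,b\in[0,1]$ and share the constraint $a+b\le1$. A third player chooses $\zeta\in[-1,1]$. The objective functions are

$$\Bigl(a-\frac{3-\zeta}4\Bigr)^2,\qquad\Bigl(b-\frac{3+\zeta}4\Bigr)^2,\qquad\zeta(b-a).$$

The two targets are positive and sum to $3/2$. Hence the constraint binds at every solution and is demanded by both players who share it. At a solution, $a+b=1$ and neither player exceeds the target. If $a>b$, then $\zeta=1$ and $a\le1/2$, a contradiction. The case $a<b$ is symmetric. It follows that

$$E=\{(1/2,1/2,\zeta):-1\le\zeta\le1\}.$$

The dimension guaranteed by Theorem 1 lies entirely in the variable of the player who does not use the resource.

The second example shows that demand cannot be tested at the unconstrained optimum alone.

*Example 2* Player $\nu\in\{1,2\}$ chooses $a_\nu,b_\nu\ge0$ with $a_\nu+b_\nu\le1$ and maximizes $2a_\nu+b_\nu$. The shared constraints are

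$$10a_1+b_1+a_2\le\tfrac12,\qquad 10a_2+b_2+a_1\le\tfrac12.$$

Without them, each player would choose $(1,0)$ and consume both resources. With them, a player with $a_\nu>0$ gains by switching to the feasible strategy $(0,b_\nu+10a_\nu)$. The only solution is therefore $a_1=a_2=0$, $b_1=b_2=1/2$. Both constraints bind there, but each is demanded by only one player in the sense of Definition 1.

The last example shows that LICQ cannot be omitted from the final assertion of Theorem 2.

*Example 3* Two players choose $a,b\in[0,2]^k$ and maximize $\sum_i a_i$ and $\sum_l b_l$, respectively. They share the $k^2$ constraints $a_i+b_l\le1$. At a solution, $a_i=1-\max_l b_l$ for every $i$, and $b_l=1-\max_i a_i$ for every $l$. Thus $E$ is the segment of points with all $a_i=t$ and all $b_l=1-t$, where $0\le t\le1$.

Every common multiplier satisfies $\sum_l\mu_{il}\ge1$ for each $i$, so it has at least $k$ positive entries. By Theorem 2 the KKT set has dimension at least $k$, whereas $\dim E=1$. Theorem 1, applied to the single group of all constraints, gives the exact value $1$.

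## 5 A network model for internet switching

In [6, Sect. 5], which builds on [12], users send packets through one buffer, and a privileged user may be exempt from its capacity constraint. We consider a network of $m$ buffers with several traffic classes and general utilities.

User $\nu$ chooses a vector of rates in a compact convex set $K_\nu\subseteq\mathbb R_+^{n_\nu}$ containing $0$. The utility $-\theta_\nu$ is continuous on $K$ and quasiconcave in $x^\nu$. Its dependence on the other users is otherwise arbitrary. Buffer $j$ imposes

$$\sum_{\nu=1}^N(a_j^\nu)^\top x^\nu\le B_j,$$

where all entries of $a_j^\nu$ are positive if the buffer lies on the route of user $\nu$, and $a_j^\nu=0$ otherwise. A nonempty subset $S_j$ of the users of the buffer must respect this constraint. Its other users are privileged, and we assume that their largest total load is less than $B_j$.

**Proposition 1** *Suppose that $0$ never minimizes $\theta_\nu(\cdot,x^{-\nu})$ over $K_\nu$, and that every Nash equilibrium of the game without buffer constraints overloads some buffer. Then*

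$$\dim E\ge\min_j|S_j|-1.$$

*For every family of nonempty sets $S_1,\dots,S_m$, equality holds for some game of this kind.*

*Proof* Assumptions 1 and 2 hold with $o^\nu=0$. Let $G$ consist of all constraints. If $G$ did not bind at some solution, that solution would be a feasible equilibrium of the game without buffer constraints. So $G$ binds everywhere on $E$.

If $\nu\in S_j$ and $c_j^\nu(x)=0$, then $x^\nu=0$ and $G_\nu^0(x)=J_\nu$. Since $0$ is not a best reply over $K_\nu$, we have $\gamma_\nu(x,J_\nu)>0$. Hence $D_j=S_j$ for all $j$, and Theorem 1 gives the inequality.

For equality, let every user maximize a scalar rate in $[0,1]$. Put $a_j^\nu=1$ for $\nu\in S_j$ and $a_j^\nu=0$ otherwise. Give one buffer with the smallest $|S_j|$ the capacity $1/2$, and all others the capacity $N+1$. The solutions form a simplex of dimension $\min_j|S_j|-1$. □

For a user with a scalar rate, LICQ fails as soon as two of the user's buffer constraints are active. The results based on LICQ say nothing at such points, while Proposition 1 allows any number of full buffers.

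## 6 Conclusions

For capacity constraints under Assumptions 1 and 2, the dimension of the solution set is bounded below in terms of which constraints bind and how many players demand them. Degeneracy and nonsmoothness cannot reduce it below this bound. They can, however, remove every curve of solutions. This supports the emphasis in [6] on methods for nonisolated solutions, and it shows that methods which follow paths in $E$ need additional assumptions.

Two questions remain open. The first is to find an analog of Theorem 1 for general jointly convex constraints without LICQ. There Theorem 3 gives only a continuum, and Example 3 shows that counting positive multipliers cannot give more. The second is to determine the least possible dimension for a given network when every user is restrained by some buffer at every solution.
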